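\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}

\title{Delay-to-Jet Kolmogorov--Arnold Networks from Biased Digits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recovering derivatives from delayed samples is a basic step in learning differential equations from data. Slote and Fish showed that whenever $m$ delays determine the state, the delay-to-jet map is exactly a two-layer Kolmogorov--Arnold network with $2m+1$ hidden units shared by all derivative orders. The difficult part of their result is supplied by Kolmogorov's superposition theorem, whose inner functions are usually obtained by a delicate induction or by Baire category. We prove the full result directly, with an inner layer that can be written down. The $q$-th inner function is the distribution function of a random number whose base-$(2m+1)$ digits are independent and usually equal to $q$, and the inputs are weighted by $m$ random scalars. A one-line product inequality and a union bound replace the shifted grids, step functions and category argument of the standard proof. The same argument proves Kolmogorov's theorem itself.
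\end{abstract}

\section{Introduction}

The state of a dynamical system can be reconstructed from one scalar signal by using either its past values or its derivatives \citep{packard,takens,sauer}. A sensor provides the past values, while a differential equation needs the derivatives. \citet{slote} learn the passage from one to the other with a Kolmogorov--Arnold network (KAN) \citep{liu}. Their main theoretical result, Proposition~S3.11 of their paper, says that this delay-to-jet map exists, conjugates the two reconstructed flows, equals a two-layer KAN with a shared inner layer of width $2m+1$, and is a uniform limit of spline KANs.

Existence and conjugacy take a few lines, and spline approximation follows from exact representation. The difficulty lies in exact representation, for which they extend the map to a cube and quote the superposition theorem of \citet{kolmogorov}. A simpler complete proof therefore has to simplify the proof of that theorem.

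\paragraph{Related work.}
Kolmogorov's construction uses $2m+1$ shifted families of small cubes separated by gaps. The inner functions are built scale by scale, so that the $q$-th hidden unit sends the cubes of the $q$-th family to disjoint intervals. \citet{lorentz} and \citet{sprecher} reduced the number of distinct functions, and our hidden units have the weighted form that comes from this work. The simplest proof known to us is the Baire category argument of \citet{hedberg} and \citet{kahane}. It is presented in detail by \citet{ds} and remains the model for recent variants such as \citet{dzhenzher}, where the values of the approximating step functions are drawn at random. Explicit continuous inner functions are known, but take longer to verify \citep{koppen,braun,actor}. Interleaving digits gives a very short representation, at the cost of continuity \citep{schmidt}.

Several ingredients below are borrowed. The majority of $m+1$ units against $m$, and the geometric series for the outer layer, are Kolmogorov's. We run that series as in Urysohn's proof of the Tietze extension theorem \citep{urysohn}. Distribution functions of numbers with biased digits are classical singular functions \citep{salem}. Bounding the measure of bad linear projections by counting pairs of boxes is the method of \citet{sauer}.

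\paragraph{Our contribution.}
We observe that $2m+1$ of these classical functions, each favoring a different digit, already form a Kolmogorov inner layer. On every interval of the ordinary base-$(2m+1)$ grid, all but at most one of them are so nearly constant that a union bound over pairs of cubes succeeds. We have not found this observation in the literature. It gives a self-contained proof of all four parts of the result of \citet{slote}, restated as Proposition~\ref{prop:main}. Note~\ref{sec:supp}, which is independent of the rest, shortens the proof of their companion result that one layer can be insufficient.

\section{Methods}

Throughout, $m\ge1$ is the number of delays, $N=2m+1$, the index $q$ runs over $0,\dots,2m$, and $|\cdot|$ is the maximum norm on $\R^m$.

\subsection{Delay and differential embeddings}

\noindent\textit{Setting.}
We keep the setting and notation of \citet{slote}. A $C^p$ vector field $f$ on a manifold $M$ has flow $\varphi^t$ and a compact invariant set $\cA$. A trajectory $s(t)$ in $\cA$ is observed as $x(t)=h(s(t))$, where $h\in C^p(M,\R)$. For a lag $\tau$, the delay map and the jet map are
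\begin{align*}
 \Phi(s)&=\bigl(h(s),\,h(\varphi^{-\tau}s),\,\dots,\,h(\varphi^{-(m-1)\tau}s)\bigr),\\
 \Theta(s)&=\bigl(h(s),\,(\cL_fh)(s),\,\dots,\,(\cL_f^{\,p}h)(s)\bigr),
\end{align*}
where $\cL_f$ is differentiation along $f$. Both maps are continuous, and the chain rule gives $\Theta(s(t))=(x(t),x'(t),\dots,x^{(p)}(t))$. Put $\y_t=\Phi(s(t))$. The hypotheses are:
\begin{itemize}[leftmargin=4em]
 \item[(H1)] the restriction of $\Phi$ to $\cA$ is one-to-one;
 \item[(H2)] the restriction of $\Theta$ to $\cA$ is one-to-one.
\end{itemize}
We write $\Phi^{-1}$ and $\Theta^{-1}$ for the inverses of these restrictions.

\subsection{The inner layer}
\label{sec:inner}

Let $\rho=N^{-2N}$. For each $q$, draw independent digits $D_1,D_2,\dots\in\{0,\dots,2m\}$, giving probability $\rho$ to each value other than $q$ and probability $1-2m\rho$ to the value $q$. Denote this law by $\mathbb{P}_q$. Given weights $\lambda\in[0,1]^m$, the inner functions and hidden units are
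\begin{equation}
 \sigma_q(t)=\mathbb{P}_q\Bigl(\,\sum_{j\ge1}D_jN^{-j}\le t\Bigr),
 \qquad
 z_q(\y)=\sum_{i=1}^m\lambda_i\,\sigma_q(y_i).
 \label{eq:inner}
\end{equation}

\begin{definition}[Flat cubes]
For $n\ge1$, a \emph{level-$n$ interval} is an interval $I=[jN^{-n},(j+1)N^{-n}]$ with $j\in\{0,\dots,N^n-1\}$. Write $\sigma_q[I]$ for the increment of $\sigma_q$ across $I$, and call $I$ \emph{$q$-flat} if
\[
 \sigma_q[I]\le\eta_n:=\rho^{n/2}=N^{-(2m+1)n}.
\]
A \emph{level-$n$ cube} is a product of $m$ level-$n$ intervals, and is $q$-flat if all $m$ factors are. The union of the $q$-flat level-$n$ cubes is a compact set, denoted $E_{q,n}$.
\end{definition}

\section{Results}

\subsection{Every cube is flat for most hidden units}

\begin{lemma}[Flat majority]
\label{lem:majority}
Each $\sigma_q$ is continuous on $\R$ and strictly increasing on $[0,1]$. For every $n$, each point of $[0,1]^m$ lies in $E_{q,n}$ for at least $m+1$ values of $q$.
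\end{lemma}

\begin{proof}
All digit probabilities lie in $(0,1)$. Each infinite digit string therefore has probability zero, and since a number has at most two expansions, $\sigma_q$ is continuous. It follows that for a level-$n$ interval $I$, the increment $\sigma_q[I]$ is the product of the probabilities of the $n$ digits that specify $I$. This is positive, so $\sigma_q$ is strictly increasing on $[0,1]$.

If $q\ne q'$, each of those $n$ digits differs from $q$ or from $q'$. Hence
\begin{equation}
 \sigma_q[I]\;\sigma_{q'}[I]\le\rho^n=\eta_n^2 .
 \label{eq:product}
\end{equation}
So $I$ fails to be $q$-flat for at most one $q$, and a level-$n$ cube fails for at most $m$ of the $2m+1$ values of $q$. These cubes cover $[0,1]^m$.
\end{proof}

\subsection{Random weights separate flat cubes}

\begin{lemma}[Separation]
\label{lem:separation}
Lebesgue-almost every $\lambda\in[0,1]^m$ has the following property. For any disjoint compact sets $A,B\subset[0,1]^m$ there is a level $n$ such that
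\begin{equation}
 z_q(A\cap E_{q,n})\cap z_q(B\cap E_{q,n})=\varnothing
 \qquad\text{for all }q.
 \label{eq:separation}
\end{equation}
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1)$. Let $\gamma$ be the least increment of any $\sigma_q$ across a subinterval of $[0,1]$ of length $\delta$. By Lemma~\ref{lem:majority} and compactness, $\gamma>0$. Say that $\lambda$ has a \emph{collision at level $n$} if $z_q(\y)=z_q(\y')$ for some $q$ and some $\y,\y'\in E_{q,n}$ with $|\y-\y'|\ge\delta$.

Fix $q$ and two $q$-flat level-$n$ cubes $C,C'$. They can produce a collision only if there are points $\w\in C$ and $\w'\in C'$ with $|\w-\w'|\ge\delta$. Fix one such pair, independently of $\lambda$. Since $z_q$ varies by at most $m\eta_n$ on each of the two cubes, any collision between them forces
\[
 \Bigl|\sum_{i=1}^m\lambda_i\bigl(\sigma_q(w_i)-\sigma_q(w_i')\bigr)\Bigr|
 =|z_q(\w)-z_q(\w')|\le2m\eta_n .
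\]
Some $\lambda_i$ has a coefficient of absolute value at least $\gamma$ in this sum. With the other weights held fixed, that $\lambda_i$ is confined to an interval of length at most $4m\eta_n/\gamma$. There are at most $N\cdot N^{2mn}$ triples $(q,C,C')$, so the weights with a collision at level $n$ lie in a set of measure at most
\begin{equation}
 N\cdot N^{2mn}\cdot\frac{4m\eta_n}{\gamma}=\frac{4mN}{\gamma}\,N^{-n}.
 \label{eq:union}
\end{equation}
This tends to zero, so the weights with a collision at every level form a null set. Discard these null sets for $\delta=\frac12,\frac13,\dots$, and let $\lambda$ be any remaining weight vector. Given $A$ and $B$, take one of these $\delta$ below their distance, and a level with no collision for that $\delta$.
\end{proof}

\subsection{The outer layer}

From now on, fix one $\lambda$ with the property of Lemma~\ref{lem:separation}.

\begin{proposition}[Superposition on a compact set]
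\label{prop:outer}
For every compact $X\subset[0,1]^m$ and every continuous $u:X\to\R$, there are continuous $\Psi_q:\R\to\R$ such that $u=\sum_{q=0}^{2m}\Psi_q\circ z_q$ on $X$.
\end{proposition}

\begin{proof}
By scaling, assume $|u|\le1$. Put $c=1/(4m+4)$, so that $Nc=\frac12-c$.

\emph{Step 1: one correction.}
Apply Lemma~\ref{lem:separation} to the subsets $A=\{u\ge\frac12\}$ and $B=\{u\le-\frac12\}$ of $X$. The two sets in \eqref{eq:separation} are disjoint compact subsets of the line, so there is a continuous $g_q:\R\to[-c,c]$ equal to $c$ on the first and $-c$ on the second. The sum $S=\sum_qg_q\circ z_q$ satisfies $|S|\le\frac12-c$. At a point of $A$, at least $m+1$ of its terms equal $c$ by Lemma~\ref{lem:majority}. There $S\ge(m+1)c-mc=c$, and so $0\le u-S\le1-c$. Symmetrically, $0\le S-u\le1-c$ on $B$. At all other points of $X$ we have $|u-S|\le\frac12+(\frac12-c)$. Thus
\[
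 |u-S|\le1-c\quad\text{on }X.
\]

\emph{Step 2: summation.}
Let $u_0=u$. Given $u_j$ with $|u_j|\le1$, take $g_{q,j}$ and $S_j$ from Step~1 and set $u_{j+1}=(u_j-S_j)/(1-c)$. Then $|u_{j+1}|\le1$, and $u-\sum_{j<J}(1-c)^jS_j=(1-c)^Ju_J\to0$ as $J\to\infty$. The uniformly convergent series $\Psi_q=\sum_{j\ge0}(1-c)^jg_{q,j}$ are the required functions.
\end{proof}

\subsection{The delay-to-jet map}

\begin{proposition}[The delay-to-jet map as a two-layer KAN; Slote and Fish]
\label{prop:main}
Assume \textup{(H1)}.
\begin{enumerate}[label=(\roman*)]
\item \emph{Existence.} Exactly one map $G=(G_0,\dots,G_p):\Phi(\cA)\to\R^{p+1}$ satisfies $G\circ\Phi=\Theta$ on $\cA$. It is continuous, and $x^{(k)}(t)=G_k(\y_t)$ for all $t$ and $0\le k\le p$.

\item \emph{Chart transition.} If \textup{(H2)} also holds, $G$ is a homeomorphism onto $\Theta(\cA)$ and
\[
 G\circ(\Phi\,\varphi^t\,\Phi^{-1})=(\Theta\,\varphi^t\,\Theta^{-1})\circ G .
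\]
It is a diffeomorphism when $\cA$ is a smooth manifold embedded by both $\Phi$ and $\Theta$.

\item \emph{Exact representation.} There are a cube $K=[a,b]^m$ containing $\Phi(\cA)$, continuous functions $\psi_{q,i}:[a,b]\to\R$ that do not depend on $k$, and continuous functions $\Psi_{k,q}:\R\to\R$ with
\begin{equation}
 G_k(\y)=\sum_{q=0}^{2m}\Psi_{k,q}\Bigl(\sum_{i=1}^m\psi_{q,i}(y_i)\Bigr),
 \qquad \y\in\Phi(\cA),\quad 0\le k\le p.
 \label{eq:exact}
\end{equation}
So $G$ is one KAN of shape $m\to2m+1\to p+1$.

\item \emph{Spline approximation.} For every $\varepsilon>0$ and every degree $r\ge1$, some network $\hat G$ of the form \eqref{eq:exact}, with a shared inner layer and all edges splines of degree $r$, satisfies
\[
 \sup_{\y\in\Phi(\cA)}\ \max_{0\le k\le p}\ |\hat G_k(\y)-G_k(\y)|<\varepsilon .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Parts (i) and (ii), and the passage from (iii) to (iv), are routine and essentially as in \citet{slote}.
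\begin{enumerate}[label=(\roman*)]
\item The equation forces $G=\Theta\circ\Phi^{-1}$. This map is continuous, because a continuous injection of a compact space into $\R^m$ has a continuous inverse on its image. Also $G(\y_t)=\Theta(s(t))$, which is the list of derivatives of $x$ at $t$.

\item For the same reason, $G$ has the continuous inverse $\Phi\circ\Theta^{-1}$. Both sides of the stated identity equal $\Theta\,\varphi^t\,\Phi^{-1}$. In the smooth case $\Phi$ and $\Theta$ are diffeomorphisms onto their images, so $G$ is a diffeomorphism.

\item Choose $a<b$ with $\Phi(\cA)\subset[a,b]^m$, and put
\[
 \psi_{q,i}(t)=\lambda_i\,\sigma_q\Bigl(\frac{t-a}{b-a}\Bigr),\qquad t\in\R .
\]
Rescale the cube to $[0,1]^m$ and apply Proposition~\ref{prop:outer} to each $G_k$.

\item The cardinal B-spline $\beta$ of degree $r$ is nonnegative and supported in $[0,r+1]$, and its integer translates sum to $1$. For continuous $g:\R\to\R$ and $\ell\ge1$, consider the spline $g^{[\ell]}(t)=\sum_{j\in\mathbb Z}g(j/\ell)\,\beta(\ell t-j)$. Its value at $t$ is an average of values of $g$ at points within $(r+1)/\ell$ of $t$, so $g^{[\ell]}\to g$ uniformly on bounded sets. Make this replacement on every edge of \eqref{eq:exact}. The hidden sums $\zeta_q=\sum_i\psi_{q,i}(y_i)$ and $\hat\zeta_q=\sum_i\psi^{[\ell]}_{q,i}(y_i)$ do not depend on $k$ and lie in $[0,m]$, and $\hat\zeta_q\to\zeta_q$ uniformly on $K$. Since $\Psi_{k,q}$ is uniformly continuous on $[0,m]$,
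\[
 \bigl|\Psi^{[\ell]}_{k,q}(\hat\zeta_q)-\Psi_{k,q}(\zeta_q)\bigr|
 \le\sup_{[0,m]}\bigl|\Psi^{[\ell]}_{k,q}-\Psi_{k,q}\bigr|
 +\bigl|\Psi_{k,q}(\hat\zeta_q)-\Psi_{k,q}(\zeta_q)\bigr|\longrightarrow0
\]
uniformly on $K$. Sum over $q$ and take $\ell$ large.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}[Interpretation]
The weights were fixed before $X$ and $u$ were given. With $X=[0,1]^m$, Proposition~\ref{prop:outer} is therefore Kolmogorov's theorem, with universal inner functions and $2m+1$ terms. For dynamics, it says that if the $m$ weights are drawn once, uniformly at random, then with probability one the layer \eqref{eq:inner} serves every system, observable, lag and derivative order covered by (H1), after rescaling the inputs.
\end{remark}

\section{Discussion}

\paragraph{What has been removed.}
The shortest complete route to Proposition~\ref{prop:main} previously known to us is the argument of \citet{slote} followed by the Hedberg--Kahane proof. Table~\ref{tab:compare} compares it with ours. In that proof, the gaps of different grids are arranged to be disjoint, and step functions are then built to rise only inside the gaps. Each such function works at one scale, and the category argument is needed to obtain functions that work at arbitrarily fine scales. Here the functions come first, and \eqref{eq:product} shows at all scales at once that no two of them rise appreciably on the same interval. No inner function has to be perturbed or selected from a function space.

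\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{2.3cm}p{6.2cm}p{5.1cm}@{}}
\toprule
Task & Through the category proof & Here\\
\midrule
Covering & $2m+1$ shifted grids with disjoint gaps & The base-$N$ grid and inequality \eqref{eq:product}\\[3pt]
Separation & Approximation by step functions, with values adjusted to have distinct sums & The union bound \eqref{eq:union}\\[3pt]
Inner functions & Openness and density in a function space, a countable dense set of targets, and Baire's theorem & Formula \eqref{eq:inner}\\[3pt]
Outer functions & Majority and a geometric series & The same\\[3pt]
Domain $\Phi(\cA)$ & Tietze extension to a cube & No separate step\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two complete proofs of Proposition~\ref{prop:main}(iii).}
\label{tab:compare}
\end{table}

\paragraph{Limitations.}
First, the proof shows that almost every weight vector works, but does not name one. Second, the functions $\sigma_q$ are singular and $\rho$ is tiny, so \eqref{eq:inner} is not proposed as a numerical method. As in the original statement, part~(iv) carries no rate and says nothing about training.

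\section*{Use of Large Language Models}

This paper, including its proofs, was written by a language model. The proofs have not been checked by a proof assistant.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}

\section{A single additive layer can be insufficient}
\label{sec:supp}

\citet[Lemma~S3.6]{slote} complement their representation with a lower bound for $\ddot x=g(x)$. They assume $g\in C^5$ and invert a fifth-order Taylor expansion. One exact identity gives the same conclusions for $g\in C^3$. Comparing a short trajectory with the straight line between its endpoints is a familiar device from short-time expansions of the action; see, for example, \citet{gosson}.

\begin{lemma}[Non-additivity of the velocity map]
Let $g\in C^3(\R)$, and let $X(t;x,v)$ solve $\ddot X=g(X)$ with initial position $x$ and velocity $v$. Put $H_\Delta(x,v)=(x,X(-\Delta;x,v))$, and let $K\subset\R^2$ be compact. For all sufficiently small $\Delta>0$:
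\begin{enumerate}[label=(\roman*)]
\item $H_\Delta$ is a $C^3$ diffeomorphism from an open neighborhood of $K$ onto an open set, on which the velocity is therefore a $C^3$ function $v=G_{1,\Delta}(y_1,y_2)$;
\item $\partial_{y_1}\partial_{y_2}G_{1,\Delta}=\frac{\Delta}{12}\,g''(y_1)+O(\Delta^2)$, uniformly on $H_\Delta(K)$;
\item if $U\subset K$ is open in $\R^2$ and contains a point $(x,v)$ with $g''(x)\ne0$, then for $\Delta$ below a threshold depending on $U$, the function $G_{1,\Delta}$ is not of the form $\phi_1(y_1)+\phi_2(y_2)$ on $H_\Delta(U)$;
\item $G_{1,\Delta}$ is affine whenever $g$ is;
\item $G_{1,\Delta}=(y_1-y_2)/\Delta+\frac\Delta2\,g(y_1)+O(\Delta^2)$, uniformly on $H_\Delta(K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: rescaling time.}
Choose $R$ with $K\subset(-R,R)^2$. Let $\xi(\theta;x,w,\kappa)$ solve $\xi''=\kappa\,g(\xi)$ with $\xi(0)=x$ and $\xi'(0)=w$. For $\kappa=0$ the solution is $x+\theta w$. By smooth dependence on parameters and compactness, there is $\kappa_0>0$ such that on the box $W=\{|x|<2R,\ |w|<1,\ |\kappa|<\kappa_0\}$ the solution exists for $0\le\theta\le1$, is $C^3$ in all variables, and has $\partial_w\xi(1)>0$. The map
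\[
 P(x,w,\kappa)=\bigl(x,\ \xi(1;x,w,\kappa),\ \kappa\bigr)
\]
is then injective on $W$ with invertible Jacobian, so it is a $C^3$ diffeomorphism onto an open set. Since $X(-\theta\Delta;x,v)=\xi(\theta;x,-\Delta v,\Delta^2)$, we have $(H_\Delta(x,v),\Delta^2)=P(x,-\Delta v,\Delta^2)$. This proves (i) on $(-R,R)^2$ whenever $\Delta R<1$ and $\Delta^2<\kappa_0$.

\emph{Step 2: an exact identity.}
Define a $C^3$ function $J$ on $P(W)$ by $J\circ P=\int_0^1(1-\theta)\,g(\xi(\theta))\,d\theta$. Integrating the equation for $\xi$ twice gives $\xi(1)=x+w+\kappa\,(J\circ P)$. Hence $y_2-y_1=O(\Delta)$ uniformly on $H_\Delta(K)$, and
\begin{equation}
 G_{1,\Delta}(y_1,y_2)=\frac{y_1-y_2}{\Delta}+\Delta\,J(y_1,y_2,\Delta^2).
 \label{eq:identity}
\end{equation}
At $\kappa=0$ the path is straight, so $J(y_1,y_2,0)=\int_0^1(1-\theta)\,g\bigl((1-\theta)y_1+\theta y_2\bigr)\,d\theta$. At the point $(y_1,y_1,0)$ this gives
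\[
 J=\tfrac12\,g(y_1),\qquad
 \partial_{y_1}\partial_{y_2}J=g''(y_1)\int_0^1\theta(1-\theta)^2\,d\theta=\tfrac1{12}\,g''(y_1).
\]
Both $J$ and $\partial_{y_1}\partial_{y_2}J$ are $C^1$, hence Lipschitz on a compact convex neighborhood of the segment $\{(x,x,0):|x|\le R\}$ in $P(W)$. On $H_\Delta(K)$ the point $(y_1,y_2,\Delta^2)$ is within $O(\Delta)$ of $(y_1,y_1,0)$, so \eqref{eq:identity} yields (ii) and (v).

\emph{Step 3: the remaining parts.}
For the point in (iii), part (ii) makes the mixed partial nonzero at $H_\Delta(x,v)$ once $\Delta$ is small. An additive $C^2$ function on the open set $H_\Delta(U)$ has zero mixed partial, which proves (iii). If $g$ is affine, so are $H_\Delta$ and its inverse, which proves (iv).
\end{proof}

\end{document}
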